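# Fault-Tolerant Spectral Sparsification of Digraphs: Nearly Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A fault-tolerant (*FT*) spectral sparsifier remains a sparsifier when a few vertices are deleted, so it can be reused for learning on a changing graph. Zhu et al. (2019) introduced these objects for undirected graphs and asked whether they exist for digraphs. We answer this question for vertex faults and the standard random-walk Laplacian of a digraph. One fault forces $\Omega(n^2/\log n)$ edges, both for unweighted digraphs and for weighted Eulerian digraphs. Our main result concerns unweighted Eulerian digraphs. For $f$ faults and a small fixed error $\epsilon$, their optimal sparsifier size is $\tilde\Theta(n^{8/5}f^{3/5})$ when $\log n\le f\le n^{1/4}$, and $\tilde\Theta(n^{5/3}f^{1/3})$ when $n^{1/4}\le f\le n$. These lower bounds hold even if only the stationary distribution must be preserved. For $f\ge\log n$ we also determine the dependence on $\epsilon$, up to polylogarithmic factors in $n$.

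## 1. Introduction

Learning over a directed graph is commonly regularized through its random walk (Chung, 2005; Zhou et al., 2005). Let $G$ be a strongly connected digraph with transition matrix $P_G$ and stationary distribution $\pi_G$. Its Laplacian $U_G$ is the symmetric matrix with

$$\beta^TU_G\beta=\sum_{(a,b)\in E}\pi_G(a)P_G(a,b)(\beta_a-\beta_b)^2. \tag{1}$$

Laplacian-regularized estimation from observations $y$ then minimizes $\|y-\beta\|^2+\lambda\beta^TU_G\beta$. On an undirected graph, $U_G$ is a multiple of the usual Laplacian.

A static digraph can be replaced in (1) by a re-weighted subgraph of nearly linear size (Cohen et al., 2017; Chu et al., 2018). For changing undirected graphs, Zhu et al. (2019) proposed computing one subgraph $H$ such that $H-F$ sparsifies $G-F$ for every set $F$ of at most $f$ faults. They left open the existence of such sparsifiers for digraphs, and the task of proving size lower bounds.

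The new difficulty in digraphs is that faults move the stationary distribution, and hence every coefficient of (1). This rules out sparsification of general digraphs by a short argument. Unweighted Eulerian digraphs are more stable, because $f$ faults unbalance a cut by at most $fn$ edges. We determine how much this stability helps.

**Our Contribution.** Define

$$D_1=\frac{\sqrt{fn}}{\epsilon},\qquad D_2=\min\Big\{\frac{(fn)^{3/5}}{\epsilon^{2/5}},\ \Big(\frac{fn^2}{\epsilon}\Big)^{1/3}\Big\},\qquad D=\min\{n,\ D_1+D_2\}. \tag{2}$$

- For $f\ge200$ and $\epsilon$ below an absolute constant, some unweighted Eulerian digraph requires $\Omega\big(nD/(n^{20/f}\log^4n)\big)$ edges (Theorem 1).
- Every unweighted Eulerian digraph has an FT sparsifier with $\tilde O(nD)$ edges (Theorem 2). The two bounds match up to polylogarithmic factors when $f\ge\log n$.
- If either "unweighted" or "Eulerian" is dropped, one fault forces $\Omega(n^2/\log n)$ edges (Theorem 3).
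- Under the stronger asymmetric approximation of Cohen et al. (2017), $\log n$ faults force $\tilde\Omega(n^2)$ edges even on unweighted Eulerian digraphs (Theorem 4).

Thus edge directions alone, or logarithmically many faults alone, allow nearly linear size. Together they give the exponent $8/5$ on unweighted Eulerian digraphs.

## 2. Background

**Directed Graph Sparsification.** Cohen et al. (2017) defined spectral approximation for Eulerian digraphs and extended it to strongly connected digraphs through their stationary flows. Chu et al. (2018) obtained sparse subgraphs by toggling short cycles, and Peng et al. (2026) give Eulerian sparsifiers of linear size. Directed cuts (Cen et al., 2021) and the nonlinear directed Laplacian (Yoshida, 2026) are different objectives from (1). None of these results concerns fault tolerance.

**Fault-Tolerant Subgraphs.** The undirected construction of Zhu et al. (2019) has $\tilde O(fn+n/\epsilon^2)$ edges. Oko et al. (2023) point out that its probability bound covers one fault set at a time. A union bound over fault sets costs a further factor $\tilde O(f)$. For digraphs, strong connectivity can be preserved under $f$ edge faults with $O(f4^fn\log n)$ edges (Hoppenworth et al., 2025). We know of no earlier bounds for directed FT spectral sparsifiers, beyond the lower bounds inherited from these simpler problems.

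**Techniques.** Our algorithm combines known ingredients: expander decomposition (Kannan et al., 2004), the bipartite lift of a digraph (e.g., Ahmadinejad et al., 2023), and cycle toggling (Chu et al., 2018). Its analysis must control ratios of determinants, as in the determinant-preserving sparsification of Durfee et al. (2017), but for all fault sets at once. Lemma 5 is a directed relative of level-set bounds for electrical flows on expanders (Kelner & Maymounkov, 2011). The use of a random order in a martingale follows Kyng & Sachdeva (2016).

**Notation and Definition.** Digraphs have no loops or parallel edges, although opposite edges are allowed. A digraph is *Eulerian* if every vertex has equal weighted in-degree and out-degree. Strongly connected digraphs have at least two vertices. The *flow* on an edge $(a,b)$ is $\pi(a)P(a,b)$, and the flow into any vertex set equals the flow out of it. Note that $U_G(a,a)=2\pi_G(a)$. The notation $\tilde O$ hides a fixed power of $\log n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

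## 3. Lower Bound for FT Spectral Sparsifiers

We first give the definition and the result. The hard digraph is built in Section 3.1 and analyzed in Section 3.2.

**Definition 1.** *A re-weighted spanning subgraph $H$ of a digraph $G$ is an $f$-vertex-fault-tolerant ($f$-**VFT**) $(1\pm\epsilon)$-**spectral sparsifier** if the following holds. Whenever $F\subseteq V$, $|F|\le f$ and $G-F$ is strongly connected, $H-F$ is strongly connected and*
$$(1-\epsilon)U_{G-F}\preceq U_{H-F}\preceq(1+\epsilon)U_{G-F}.$$

Comparing diagonals gives

$$(1-\epsilon)\pi_{G-F}\le\pi_{H-F}\le(1+\epsilon)\pi_{G-F}. \tag{3}$$

**Theorem 1.** *There is a constant $\epsilon_0>0$ such that for all large $n$, $200\le f\le n$ and $0<\epsilon\le\epsilon_0$, some strongly connected unweighted Eulerian digraph on at most $n$ vertices requires*
$$\Omega\Big(\frac{nD}{n^{20/f}\log^4n}\Big)$$
*edges in every $f$-VFT $(1\pm\epsilon)$-spectral sparsifier. With $\min\{n,D_2\}$ in place of $D$, the bound holds even if the spectral condition is weakened to (3).*

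For fixed $\epsilon$ we have $D=\Theta(\min\{n,D_2\})$.

The idea is to send the walk through a chain of about $n/d$ cliques of size $d$. Half of the faults create an imbalance that makes the walk leave each clique at rate about $fn/d^2$. The other faults select an entry vertex and an exit vertex in every clique. The single edge joining these two vertices changes the probability of crossing the clique by a relative amount of about $fn/d^2$. These changes accumulate along the chain, and pairwise independence of the selections prevents the sparsifier from canceling them.

### 3.1. The Construction

Let $n_0=\lfloor n/6\rfloor$ and let $\kappa_0$ be a large constant. We use positive integers $d=2^r,L,g,\kappa,R$ with

$$\kappa_0\le\kappa\le d,\quad L\le d,\quad g\mid L,\quad R\le2r,\quad4Rg\le f,\quad\kappa d\le fn_0/4. \tag{4}$$

Put $\Sigma=\mathbb F_2^{\lceil2r/R\rceil}$, $q=|\Sigma|\le d^2$, and $\rho=q^{-R-1}\ge d^{-6}$. Put $\ell=100r$ and $\theta=2^{-\ell}=d^{-100}$.

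Let $\mathbb F$ be the field with $d$ elements. Fix distinct $\omega_1,\dots,\omega_L\in\mathbb F$ and an $\mathbb F_2$-linear surjection $z\mapsto(\sigma(z),\tau(z))$ from $\Sigma^R$ to $\mathbb F^2$. Set $v_i(z)=\sigma(z)+\omega_i\tau(z)$. For uniform $z$, the values $v_i(z)$ are uniform and pairwise independent. By linearity we can write $v_i(z)=\sum_{j=1}^Rv_{ij}(z_j)$.

**Gates.** A *gate* from $a$ to $b$ is a directed path from $a$ to $b$ through $\ell$ new vertices. Each new vertex also has an edge to a designated *control vertex*. The gate is *open* if its control is deleted, and *closed* otherwise. A walk entering the gate gets through with probability $1$ if it is open and $\theta$ if it is closed.

**Switches.** There are $L$ *cells*, divided into $g$ equal groups. Cell $i$ has an input switch and an output switch. Each switch has nodes $(j,u)$ for $0\le j\le R$ and $u\in\mathbb F$. For every $j\ge1$, $u\in\mathbb F$ and $a\in\Sigma$, it has a gate from $(j-1,u)$ to $(j,u+v_{ij}(a))$. There is one control vertex for each choice of the group, the side (input or output), $j$ and $a$. All corresponding gates share it.

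**Cells.** Cell $i$ also contains a complete digraph $A_i$ on a copy of $\mathbb F$, attached as follows.

- Input node $(R,u)$ has an edge to $u\in A_i$, and $u$ has an edge to output node $(0,u)$.
- The *port* $p_i$ is input node $(0,0)$. A *final gate* leads from output node $(R,0)$ to $p_{i+1}$. Its control is one further vertex that is never deleted. The $\ell$ new vertices of this gate belong to cell $i$. Controls belong to no cell.
- For $i\ge2$, a $\kappa$-regular bipartite graph is directed from $A_i$ to $A_{i-1}$.

The cells and controls have $O(LRq\ell d)$ vertices. We require this number to be at most $n_0$.

**Balancing.** Add a *feed path* and a *drain path*, each with $n_0$ vertices. The feed path starts at a vertex called $p_{L+1}$. Its end has an edge to the start of the drain path, whose end has an edge to $p_1$.

Add edges into the drain path until every node $(R,u)$, every control and every vertex of $A_1$ is balanced. Add edges from the feed path until every node $(0,u)$ and every vertex of $A_L$ is balanced. Each of these vertices needs at most $n_0$ edges, and there are at most $2n_0+\kappa d$ edges of each kind. Assigning the endpoints on each path in cyclic order therefore creates no parallel edges. It leaves each path vertex with imbalance at most $3+f/4\le\lfloor f/2\rfloor$. Gate vertices have imbalance $1$, and all other vertices are balanced.

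Finally add $\lfloor f/2\rfloor$ *hubs*. Every vertex with excess in-degree sends that many edges to the hubs, assigned in cyclic order. Every vertex with excess out-degree receives edges from the hubs in the same way. The two totals agree, so all hubs are balanced. Discard unused hubs. The result $G$ is unweighted and Eulerian, with at most $n$ vertices.

**Fault sets.** A *setting* assigns to each group an input word $z\in\Sigma^R$ and an output word $z'\in\Sigma^R$. Its fault set $F$ consists of all hubs and, for each group, the input controls $(j,z_j)$ and output controls $(j,z'_j)$. Thus $|F|\le f/2+2Rg\le f$. Closed gates can still be traversed, so every surviving vertex reaches $p_1$ and is reachable from it. Hence $G-F$ is strongly connected, and likewise so is $G$.

In cell $i$, open gates lead from $p_i$ to $v_i(z)\in A_i$, and from $v_i(z')\in A_i$ to the final gate. These two paths, the clique and the final gate form the *route* of the cell.

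### 3.2. Analysis

Let $\epsilon\le1/4$. Let $H$ be a re-weighted subgraph such that, for every setting, $H-F$ is strongly connected and satisfies (3). Tildes denote quantities in $H-F$. Let $y_i$ be the flow in $G-F$ on the *link* into $p_i$, meaning the last edge of the preceding final gate, or the edge from the drain path if $i=1$.

Clique vertices have out-degree $d+\kappa$ in $G$ and are not adjacent to $F$. The transition matrix of $G-F$ restricted to $A_i$ is therefore $(J-I)/(d+\kappa)$, where $J$ is the all-ones matrix. Put

$$N=\Big(I-\frac{J-I}{d+\kappa}\Big)^{-1}=\frac{d+\kappa}{d+\kappa+1}\Big(I+\frac{J}{\kappa+1}\Big).$$

The corresponding restriction $\tilde P_i$ for $H-F$ does not depend on the setting. Put $\tilde N_i=(I-\tilde P_i)^{-1}$, which is entrywise nonnegative.

**Lemma 1.** *The following hold.*

*(i) $\tilde y_i/y_i=1+O(\epsilon+\theta)$ for $1\le i\le L+1$.*

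*(ii) Every column sum of $\tilde P_i$ is at most $4$. It is at least $1/5$ if the column has an off-diagonal zero. The diagonal entries of $\tilde N_i$ are $\Theta(1)$, and its other entries are $\Theta(1/\kappa)$.*

*(iii) There are positive functions $\alpha_i,\alpha'_i$ such that, when the group of cell $i$ has words $z,z'$,*
$$\tilde y_{i+1}/\tilde y_i=\alpha_i(z)\,\tilde N_i\big(v_i(z),v_i(z')\big)\,\alpha'_i(z')\,\big(1+O(d^{-50})\big).$$

*Proof.* Let $W_i$ consist of the cells after cell $i$ and the feed path. The only edge entering $W_i$ is the link into $p_{i+1}$. So the total flow leaving $W_i$ is $y_{i+1}$ in $G-F$ and $\tilde y_{i+1}$ in $H-F$. Every edge entering cell $i$, other than its link, comes from $W_i$, and none enters the final gate. Hence $y_{i+1}\le\theta(y_i+y_{i+1})$, which gives $y_{i+1}\le2\theta y_i$.

We have $y_i\le\pi(p_i)\le y_i+y_{i+1}$ and $\pi(p_{L+1})=y_{L+1}$, and the same relations hold with tildes. By (3), $\tilde y_{i+1}\le\tilde\pi(p_{i+1})=O(\theta y_i)$. This proves (i).

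Call an edge *stray* if it enters the route of cell $i$ from outside and is not the link. Its tail is in $W_i$, or is the last vertex of a closed switch gate, or is an input node $(R,u)$ with $u\ne v_i(z)$. There are $O(d^4)$ tails of the last two kinds. Each is visited at most once per visit to the cell, and a walk from $p_i$ reaches it within the cell with probability at most $2\theta$. Each therefore has $\pi=O(\theta y_i)$. By (3), the total stray flow is $O(d^{-96}y_i)$ in both $G-F$ and $H-F$.

Take any setting with $v_i(z)=v$. In $G-F$ the route delivers flow $\rho y_i(1+O(d^{-90}))$ to $v$. Hence $\pi(w)=\rho y_i\big(N(v,w)+O(d^{-90})\big)$ for $w\in A_i$. By (3), the row vector $m=\tilde\pi|_{A_i}/(\rho y_i)$ satisfies

$$m_v\in[1/2,2],\qquad m_w\in[1/(2\kappa),2/\kappa]\quad(w\ne v).$$

Stationarity in $H-F$ says

$$m(I-\tilde P_i)=\iota\,e_v^T+s, \tag{5}$$

where $\iota\ge0$ is the normalized flow on the route edge into $v$, $s\ge0$, and $\|s\|_1=O(d^{-90})$.

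Let $c_w$ be the sum of column $w$ of $\tilde P_i$. Every $v$ is selected by some setting. Selecting $v\ne w$, coordinate $w$ of (5) gives $c_w/(2\kappa)\le2/\kappa$, so $c_w\le4$. If also $\tilde P_i(v,w)=0$, it gives $1/(2\kappa)\le2c_w/\kappa+O(d^{-90})$, so $c_w\ge1/5$.

Coordinate $v$ of (5) now gives $2\ge\iota\ge1/2-8/\kappa-O(d^{-90})\ge1/4$. Since $m=(\iota e_v^T+s)\tilde N_i$ and $v$ is arbitrary, all entries of $\tilde N_i$ are at most $8$. Consequently

$$m_w=\iota\tilde N_i(v,w)+O(d^{-90}). \tag{6}$$

This proves (ii).

Following the route in $G-F$ shows that each route vertex before the final gate has $\pi=\Omega(\rho^2d^{-2}y_i)=\Omega(d^{-14}y_i)$. The same holds for $\tilde\pi$ by (3). So stray flow changes the stationarity equation of such a vertex by a factor $1+O(d^{-82})$. There are $O(r^2)$ route vertices outside the clique. Multiplying their equations and using (6) gives (iii). Here $\alpha_i(z)$ and $\alpha'_i(z')$ are the products of the transition probabilities on the route before and after the clique, and each depends only on the word shown. □

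Write

$$\ln\frac{\tilde N_i(v,u)}{N(v,u)}=a_i(v)+b_i(u)+X_i(v,u),$$

where every row and column of $X_i$ has mean zero. By Lemma 1(ii), all three terms can be taken to be $O(1)$. The sparsifier may be able to cancel $a_i$ and $b_i$ by re-weighting the switches. The following key lemma shows that a sparse clique leaves a large remainder. Call cell $i$ *thin* if $H$ keeps at most $d^2/4$ edges of $A_i$.

**Lemma 2.** *If cell $i$ is thin, then $\|X_i\|_F=\Omega(\kappa)$.*

*Proof.* We drop the index $i$. Let $\nu=\Theta(1/\kappa)$ be the off-diagonal entry of $N$, and put $x_v=e^{a(v)}$ and $x'_u=e^{b(u)}$. Then
$$\tilde N=\Delta+\nu xx'^T+Z,$$
where $\Delta$ is diagonal, $Z$ has zero diagonal, and $|Z(v,u)|=O(|X(v,u)|/\kappa)$. Since $\kappa_0$ is large, $\Delta_{vv}=\Theta(1)$.

Put $t=\nu x'^T(I-\tilde P)$. The off-diagonal entries of $\tilde N(I-\tilde P)=I$ give

$$\frac{\Delta_{vv}}{x_v}\tilde P(v,u)-t_u=\frac{(Z(I-\tilde P))(v,u)}{x_v}\qquad(v\ne u). \tag{7}$$

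The row sums of $\tilde P$ are at most $1$ and its column sums are at most $4$, so $\|\tilde P\|\le2$. The squares of the right sides of (7) therefore sum to $O(\|X\|_F^2/\kappa^2)$.

At least $d/2$ columns $u$ of $\tilde P$ have at most $d/2$ nonzero entries. For such a column, the vector $\big(\Delta_{vv}\tilde P(v,u)/x_v\big)_{v\ne u}$ has sum $c=\Omega(1)$, by Lemma 1(ii). By Cauchy–Schwarz, its squared distance from every constant vector is at least $c^2\big(2/d-1/(d-1)\big)=\Omega(1/d)$. So the squares of the left sides of (7) sum to $\Omega(1)$. □

**Lemma 3.** *(i) If at least $L/2$ cells are thin, then $(\kappa/d)\sqrt{Lg}=O(\epsilon)$.*

*(ii) If $H$ satisfies Definition 1 and some cell is thin, then $\kappa/d=O(\epsilon^2)$.*

*Proof.* (i) Let $\Psi=\ln(\tilde y_{L+1}/y_{L+1})-\ln(\tilde y_1/y_1)$, viewed as a function of the setting. For each group $\gamma$, put
$$Y_\gamma(z,z')=\sum_{i\in\gamma}X_i\big(v_i(z),v_i(z')\big),$$
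and let $Y=\sum_\gamma Y_\gamma$. Apply Lemma 1(iii) to $H$ and to $G$ itself. Up to $O(d^{-49})$, the difference $\Psi-Y$ is a function of the input words plus a function of the output words.

Subtract the mean over input words, and then the mean over output words. This removes those two functions and leaves $Y$ unchanged. Hence $\max|Y|\le4\max|\Psi|+O(d^{-49})$.

Suppose group $\gamma$ has $t_\gamma\le L/g$ thin cells. For uniform words, $Y_\gamma$ has mean zero. By pairwise independence and Lemma 2,
$$\mathbb E\,Y_\gamma^2=\sum_{i\in\gamma}\|X_i\|_F^2/d^2=\Omega(t_\gamma\kappa^2/d^2).$$
Thus $\max Y_\gamma-\min Y_\gamma=\Omega(\sqrt{t_\gamma}\,\kappa/d)$. Different groups have separate words, so these ranges add. Since $\sum_\gamma\sqrt{t_\gamma}\ge\sqrt{g/L}\sum_\gamma t_\gamma\ge\sqrt{Lg}/2$, we obtain

$$(\kappa/d)\sqrt{Lg}=O\big(\max|\Psi|+d^{-49}\big). \tag{8}$$

Lemma 1(i) gives $|\Psi|=O(\epsilon+\theta)$. The left side of (8) is at least $1/d$, so the terms $\theta$ and $d^{-49}$ can be absorbed.

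(ii) A thin clique contains a vertex $v$ and a set $B$ of $d/4$ other vertices with no edge of $H$ between $v$ and $B$ in either direction. Choose a setting whose input word selects $v$. Then $\pi(B)=O(\pi(v)d/\kappa)$. The flow from $v$ to $B$ in $G-F$ is at least $\pi(v)/8$, so
$$\pi(v)/8\le\big|e_v^T(U_{H-F}-U_{G-F})\mathbf 1_B\big|\le\epsilon\sqrt{2\pi(v)\cdot2\pi(B)}.$$
This gives the claim. □

*Proof of Theorem 1.* Let $\Gamma=C_1n^{10/f}\log^2n$ for a large constant $C_1$. Make the following choices.

- $d$ is the largest power of two at most $D/\Gamma$, and $L$ is the largest at most $n/(\Gamma d)$.
- $R=\min\{2r,\lfloor f/4\rfloor\}$, and $g$ is the largest power of two at most $\min\{L,f/(4R)\}$.
- $\kappa=\min\{d,\lfloor fn_0/(4d)\rfloor\}$.

Since $n^{3/5}\le D\le n$ and $f\ge200$, we have $d\ge\sqrt n$, and (4) holds for large $n$. Also $q\le2n^{10/f}$, so the cells and controls have at most $n_0$ vertices.

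If fewer than $L/2$ cells are thin, then $H$ has at least $Ld^2/8\ge nD/(32\Gamma^2)$ edges, as required. Suppose instead that at least $L/2$ cells are thin. If $\kappa=d$, this contradicts Lemma 3(i) for small $\epsilon_0$. Otherwise $\kappa/d=\Omega(\Gamma^2fn/D^2)$, and there are two cases.

If $D\le2D_2$, we use $L\ge n/(2D)$ and $g=\Omega(\min\{n/D,f\}/\log n)$ to get
$$\frac\kappa d\sqrt{Lg}=\Omega\Big(\frac{\Gamma^2}{\sqrt{\log n}}\min\Big\{\frac{fn^2}{D^3},\frac{(fn)^{3/2}}{D^{5/2}}\Big\}\Big)=\Omega\Big(\frac{\Gamma^2\epsilon}{\sqrt{\log n}}\Big).$$
This contradicts Lemma 3(i). If $D\le2D_1$, then $\kappa/d=\Omega(\Gamma^2\epsilon^2)$, which contradicts Lemma 3(ii).

With $\min\{n,D_2\}$ in place of $D$, only the first case is needed, and it uses only (3). □

## 4. A Matching Upper Bound

**Theorem 2.** *Let $G$ be an unweighted Eulerian digraph on $n$ vertices, $1\le f\le n$ and $\epsilon\in(0,1)$. A randomized polynomial-time algorithm constructs, with high probability, an $f$-VFT $(1\pm\epsilon)$-spectral sparsifier of $G$ with $\tilde O(nD)$ edges.*

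The algorithm toggles 4-cycles inside dense expanders. The analysis shows that, after any faults, each expander changes the ratio of two stationary probabilities by roughly $fn/d^2$. This is the same amount as one clique contributes in Section 3.

### 4.1. Proposed Algorithm

Let $d=D\log^Cn$ for a large constant $C$. The exponents hidden by $\tilde O$ in the lemmas below do not depend on $C$. If $d\ge n$, return $G$. Otherwise put
$$\eta=fn/d^2,\qquad L=n/d,\qquad\delta=\epsilon/\log^Cn.$$
By (2),

$$f/d\le\eta,\qquad\sqrt\eta\le\delta,\qquad\eta\min\{\sqrt{fL},L\}\le\delta. \tag{9}$$

We maintain an Eulerian digraph $K$, initially $G$, with weights at most $1$ and weighted degrees at most $n$. Edges of weight exactly $1$ are *active*.

**Pieces.** View the active edges as a bipartite graph between a tail copy and a head copy of $V$. Apart from $O(nd\log n)$ leftover edges, they can be partitioned into *pieces* of minimum degree at least $d$ and conductance at least $\phi=\Theta(1/\log^2n)$. Every vertex copy lies in $O(\log n)$ pieces, so there are $\tilde O(L)$ pieces.

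To obtain this partition, repeatedly remove a vertex of degree below $d$, making its edges leftover, or split along a sparse Cheeger cut, postponing the cut edges. Charging each cut to its smaller side shows that at most half the edges are postponed. Then recurse on the postponed edges.

A piece $Q$ has tail side $A_Q$, head side $B_Q$, and degrees $\deg=\deg_Q$. Volumes always refer to these degrees.

**Anchors.** Let $\Lambda=fn\log^{C_0}n$, where $C_0$ is a large constant independent of $C$. An ordered pair $(Q',Q)$ of possibly equal pieces is *heavy* if
$$\sum_{a\in B_{Q'}\cap A_Q}\min\{\deg_{Q'}(a),\deg_Q(a)\}>\Lambda.$$
Here $a$ is counted as a head of $Q'$ and a tail of $Q$. A tail $a$ of $Q$ is *anchored* if $a\in B_{Q'}$ for some heavy pair $(Q',Q)$.

**Toggles.** Let $c$ be a 4-cycle with tails $a,a'$ and heads $b,b'$. Toggling $c$ by $\xi_c$ adds $\xi_c$ to the weights of $(a,b)$ and $(a',b')$, and subtracts it from those of $(a,b')$ and $(a',b)$. This preserves all weighted degrees.

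**Algorithm 1** *Directed-FTSS*

```
K ← G
while K has an active edge do
    Partition the active edges into pieces and leftover edges
    if f > L then in each piece, freeze the edges of unanchored tails
    In each piece, take a maximal family of edge-disjoint
        4-cycles of unfrozen edges
    Toggle each chosen cycle by an independent uniform sign
    Halve all weights
end while
return K
```

**Lemma 4.** *There are $O(\log n)$ rounds, and the output has $\tilde O(nd)$ edges.*

*Proof.* Each round at least halves the number of active edges. Every output edge is active and untoggled in exactly one round, so we count such edges.

A graph on $k$ vertices without 4-cycles has $O(k^{3/2})$ edges. Thus each round leaves $\tilde O(nd+n^{3/2})=\tilde O(nd)$ unfrozen active edges untoggled.

Suppose $f>L$. Fix a vertex $a$, and let $o(a)$ be the weight of its in-edges outside the pieces. Let $Q$ range over pieces in which $a$ is an unanchored tail, and $Q'$ over pieces in which $a$ is a head. Since $K$ is Eulerian, $\sum_Q\deg_Q(a)\le o(a)+\sum_{Q'}\deg_{Q'}(a)$. Therefore
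$$\sum_Q\deg_Q(a)\le o(a)+\sum_{Q,Q'}\min\{\deg_{Q'}(a),\deg_Q(a)\}.$$
No pair in this sum is heavy. Let $W$ be the total weight of inactive edges at the start of the round. Summing over $a$ bounds the number of frozen edges by $W+\tilde O(nd+L^2\Lambda)$. By (9), $L^2fn=\eta L\cdot nd\le nd$.

In either case, at most $W+\tilde O(nd)$ active edges are untoggled. After halving, the new inactive weight is at most $W+\tilde O(nd)$. Hence $W=\tilde O(nd)$ in every round. □

### 4.2. The Walk Is Nearly Uniform on Each Piece

Fix a round. For a vector $\xi$ of toggles in $[-1,1]$, let $K_\xi$ be the resulting digraph before halving. Let $M_Q$ be the $A_Q\times B_Q$ matrix of weight changes, and let
$$\bar M_Q(a,b)=M_Q(a,b)/\sqrt{\deg(a)\deg(b)}.$$
Call $\xi$ *good* if $\|\bar M_Q\|\le\sigma:=10\sqrt{(\ln n)/d}$ for every piece. The good vectors form a convex set containing $0$.

We use the following bound (Tropp, 2012). For fixed $k_1\times k_2$ matrices $B_j$ and independent uniform signs $\xi_j$,
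$$\Pr\Big[\big\|\sum\xi_jB_j\big\|\ge t\Big]\le(k_1+k_2)e^{-t^2/(2v)},\qquad v=\max\Big\{\big\|\sum B_jB_j^T\big\|,\big\|\sum B_j^TB_j\big\|\Big\}.$$
A cycle contributes $\xi_cu_cv_c^T$ to $\bar M_Q$, with $\|u_c\|^2,\|v_c\|^2\le2/d$. A vertex $a$ lies in at most $\deg(a)/2$ cycles, so $\sum u_cu_c^T\preceq I$ and $\sum v_cv_c^T\preceq I$. Thus $v\le2/d$. If the cycles are toggled one at a time in an independent random order, all intermediate vectors are good with probability at least $1-n^{-2}$.

For good $\xi$, toggling changes the weight of the cut around a set $X$ in $Q$ by at most $\sigma\operatorname{vol}(X)$. Let $Q^\circ$ be obtained from the toggled piece by deleting at most $\phi d/8$ vertex copies. Weights are at most $2$, so each remaining vertex loses weight at most $\phi d/4$. Since $\sigma\le\phi/4$,

$$w(X,Q^\circ\setminus X)\ge\tfrac\phi2\operatorname{vol}(X)\quad\text{whenever }\operatorname{vol}(X)\le\tfrac12\operatorname{vol}(Q^\circ). \tag{10}$$

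A *level* of a function on the vertices is a real number that is not one of its values. An edge *crosses* a level if its endpoints lie on opposite sides of it. Medians are taken with respect to volume.

**Lemma 5.** *Let $Q^\circ$ satisfy (10), let $g$ be a function on its vertices with median $\mu$, and let $0<\rho\le\infty$ and $\Phi>0$. Designate one endpoint $e^*$ of each edge $e$. Suppose every level $\tau$ with $|\tau-\mu|<\rho$ satisfies*
$$\sum_{e\text{ crossing }\tau}w_e|g(e^*)-\tau|\le\Phi.$$
*Then $\sum_v\deg(v)\min\{|g(v)-\mu|,\rho\}=\tilde O(\Phi)$.*

*Proof.* Let $V(r)=\operatorname{vol}\{g>\mu+r\}$ and $m=\sup_{0<r<\rho}rV(r)$, and assume $m>0$. Choose $r$ with $m<(1+\phi/8)rV(r)$, and put $t=4\Phi/(\phi V(r))$. After increasing $r$ slightly, we may assume that $\tau=\mu+r-t$ is a level.

Suppose $r>2t$. By (10), the edges crossing $\tau$ have weight at least $\phi V(r)/2$. Those with $|g(e^*)-\tau|\ge t$ have weight at most $\Phi/t=\phi V(r)/4$. So the vertices with $|g-\tau|<t$ have volume at least $\phi V(r)/4$, and $V(r-2t)\ge(1+\phi/4)V(r)$. The definition of $m$ now gives
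$$(r-2t)(1+\phi/4)\le(1+\phi/8)r.$$
Thus $r=O(t/\phi)$, which also holds when $r\le2t$. It follows that $m=O(\Phi/\phi^2)$.

We have $V(r)\le m/r$, and every nonzero value of $V$ lies in $[1,2n^2]$. Hence $\int_0^\rho V(r)\,dr=O(m\log n)$. The same argument applies to $-g$. □

Now fix $F$ with $|F|\le f$ and a good $\xi$ such that $K_\xi-F$ is strongly connected. Let $w$ denote its weights, and let
$$\mathcal L=\sum_{(a,b)}w_{ab}\,e_a(e_a-e_b)^T.$$
Let $T_s$ be the determinant of $\mathcal L$ with row and column $s$ removed. By the matrix-tree theorem, $T_s$ is the total weight of the spanning trees directed toward $s$. So strong connectivity is equivalent to positivity of all $T_s$. By the Markov chain tree theorem, any positive multiple $x$ of $(T_s)_s$ satisfies $x^T\mathcal L=0$. The flow on $(a,b)$ is therefore proportional to $w_{ab}x_a$.

For vertices $s,t$, let $h=h^{s,t}$ solve $\operatorname{diag}(x)\mathcal Lh=e_s-e_t$. It is unique up to an additive constant. Differentiating $x^T\mathcal L=0$ and multiplying by $h$ gives

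$$\frac{\partial}{\partial w_{ab}}\ln\frac{T_s}{T_t}=x_a(h_b-h_a). \tag{11}$$

For positive levels of $x$ and all levels of $h$, respectively, we have

$$\sum_{(a,b)\text{ crossing }\tau}w_{ab}|x_a-\tau|\le\tau fn, \tag{12}$$

$$\sum_{(a,b)\text{ crossing }\tau}w_{ab}x_a|h_b-\tau|\le1. \tag{13}$$

For (12), conservation of flow across $\{x>\tau\}$ shows that the left side equals $\tau$ times the in-weight minus the out-weight of this set. That difference is at most $fn$, because $K_\xi$ is Eulerian with degrees at most $n$. For (13), sum the equations defining $h$ over the vertices with $h_a>\tau$. Write $h_a-h_b=(h_a-\tau)-(h_b-\tau)$ and use conservation of flow at $a$ in the first term. Edges inside the set cancel, and what remains is the left side of (13).

Given a piece $Q$, put $A=A_Q\setminus F$ and $B=B_Q\setminus F$. Scale $x$ to have median $1$ on $A\sqcup B$, and let $A'=\{a\in A:x_a\ge1/2\}$. Shift $h$ to have median $0$ on $A'\sqcup B$. These choices depend on $Q$, but they do not affect the right side of (11).

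**Lemma 6.** *For every piece and all $s,t$:*

*(i) The vertices of $A\sqcup B$ with $|x_v-1|\ge1/2$ have volume $\tilde O(fn)$, and $\sum_{a\in A}|x_a-1|=\tilde O(\eta d)$.*

*(ii) $\sum_{v\in A'\sqcup B}|h_v|=\tilde O(1/d)$.*

*(iii) Each $a\in A$ has $x_a|h_a|=\tilde O(1/d)$. The sum of $x_a|h_a|$ over those $a\in A$ with $x_a\ge n^{-2}$ is also $\tilde O(1/d)$.*

*Proof.* (i) Apply Lemma 5 to $x$ on $A\sqcup B$, using (12) with $\rho=1$ and $\Phi=2fn$. This gives $\sum_v\deg(v)\min\{|x_v-1|,1\}=\tilde O(fn)$, and hence the volume bound. In particular, at most $\tilde O(\eta d)\le\phi d/16$ vertices have $|x_v-1|\ge1/2$.

Take a level $\tau\in(3/2,2)$. Every $a\in A$ with $x_a>2$ has edges of total weight at least $d/2$ crossing $\tau$. So (12) gives $\sum_{a\in A}(x_a-2)_+\le4fn/d=4\eta d$. The two estimates together prove (i).

(ii) Apply Lemma 5 to $h$ on $A'\sqcup B$, using (13) with $\rho=\infty$ and $\Phi=2$.

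(iii) Let $\tau_0=(8/d)\sum_{b\in B}|h_b|=\tilde O(d^{-2})$. For a level $\tau>\tau_0$, each $a\in A$ with $h_a>\tau$ contributes to (13) at least
$$x_a\sum_{b\in B}w_{ab}(\tau-h_b)_+\ge x_a\Big(\frac{\tau d}2-2\sum_{b\in B}|h_b|\Big)\ge\frac{x_a\tau d}4.$$
Treating negative levels in the same way, we get

$$\sum_{a\in A:\ |h_a|>\tau}x_a\le\frac8{\tau d}\qquad(\tau\ge\tau_0,\ \tau>0). \tag{14}$$

Thus each $a$ with $|h_a|>\tau_0$ has $x_a|h_a|\le8/d$. If we restrict the left side of (14) to vertices with $x_a\ge n^{-2}$, its nonzero values lie in $[n^{-2},2n]$. Integrating over $\tau$, as in Lemma 5, bounds the sum of $x_a|h_a|$ over such vertices with $|h_a|>\tau_0$ by $O((\log n)/d)$. Finally, the vertices with $|h_a|\le\tau_0$ contribute at most
$$\sum_{a\in A'}|h_a|+\tau_0\sum_{a\in A}|x_a-1|=\tilde O(1/d).\qquad\square$$

### 4.3. The Error of One Round

**Lemma 7.** *With probability $1-O(n^{-2})$, the toggle vector $\xi$ of a round is good and the following holds for every $F$ with $|F|\le f$ and $K-F$ strongly connected. The digraph $K_\xi-F$ is strongly connected, and every ratio $T_s/T_t$ changes by a factor $e^{\pm\tilde O(\delta)}$.*

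*Proof.* Fix $F,s,t$ and put $\Psi=\ln(T_s/T_t)$. We first estimate the effect of one toggle at a good vector for which $K_\xi-F$ is strongly connected.

**One toggle.** By Lemma 6, each surviving edge $e=(a,b)$ of a piece satisfies
$$x_a|h_a-h_b|\le\lambda_e,\qquad\lambda_e=\tilde O\big((1+x_a)/d\big)=\tilde O(\eta),$$
simultaneously for all pairs defining $h$. Let $\lambda_c=\tilde O(\eta)$ be the sum of $\lambda_e$ over the surviving edges of a cycle $c$.

Let $Z$ be the inverse of $\mathcal L$ with row and column $s$ removed, padded with zeros. Then $Ze_{a'}$ equals $x_{a'}h^{a',s}$ up to a constant. For edges $e=(a,b)$ and $e'=(a',b')$, put
$$Y_{ee'}=(e_a-e_b)^TZe_{a'}=x_{a'}\big(h^{a',s}_a-h^{a',s}_b\big).$$
We have $|Y_{ee}|\le\lambda_e$. Exchanging the factors $x_a$ and $x_{a'}$ also gives $|Y_{ee'}Y_{e'e}|\le\lambda_e\lambda_{e'}$. By the matrix determinant lemma,
$$\partial_eT_s/T_s=Y_{ee},\qquad\partial_e\partial_{e'}T_s/T_s=Y_{ee}Y_{e'e'}-Y_{ee'}Y_{e'e}.$$

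Call a cycle *broken* if exactly one of its heads lies in $F$. A broken cycle has at most two surviving edges. Toggling any other cycle changes $\mathcal L$ by a matrix of rank at most one. So a toggle by $\xi_c=\pm1$ multiplies $T_s$ by $1+\xi_c\Delta_s+\Theta_s$, where $|\Delta_s|\le\lambda_c$, $|\Theta_s|\le\lambda_c^2$, and $\Theta_s=0$ unless $c$ is broken. This factor is positive for every $s$, so strong connectivity is preserved.

Let $\gamma_c=\Delta_s-\Delta_t=\partial\Psi/\partial\xi_c$. By the mean value theorem, $\Psi$ changes by

$$\xi_c\gamma_c+O(r_c),\qquad r_c=\begin{cases}\lambda_c^2&\text{if }c\text{ is broken},\\ \lambda_c|\gamma_c|&\text{otherwise}.\end{cases} \tag{15}$$

**Summing over cycles.** Within a piece, extend $x$ and $h$ by zero on $F$. By (11), $\gamma_c=\gamma'_c+\gamma''_c$, where
$$\gamma'_c=(x_a-x_{a'})(h_b-h_{b'}),\qquad|\gamma''_c|\le x_a|h_a|+x_{a'}|h_{a'}|,$$
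and $\gamma''_c=0$ unless $c$ is broken. The cycles are edge-disjoint, so Lemma 6 and $f\le\eta d$ give

$$\sum_{c\subseteq Q}|\gamma'_c|\le\sum_{a\in A_Q}|x_a-1|\sum_{b\in B}|h_b|=\tilde O(\eta). \tag{16}$$

Each tail lies in at most $f$ broken cycles. Only $\tilde O(\eta d)$ tails have $x_a<n^{-2}$, and $\eta d\ge1$. So Lemma 6 also gives
$$\sum_{c\subseteq Q}(\gamma''_c)^2=\tilde O(f\eta/d)=\tilde O(\eta^2),$$
$$\sum_{\text{broken }c\subseteq Q}\lambda_c^2=\tilde O\Big(\frac f{d^2}\sum_{a\in A}(1+x_a)^2\Big)=\tilde O\Big(\frac{f|A|}{d^2}+f\eta^2\Big).$$
Summing over the pieces,

$$\sum_c\gamma_c^2=\tilde O(L\eta^2),\qquad\sum_cr_c=\tilde O(\eta+fL\eta^2). \tag{17}$$

**The case $f\le L$.** Here $\eta\sqrt{fL}\le\delta$ by (9). Hence $\sum r_c=\tilde O(\delta)$ and $\sum r_c^2=\tilde O(\eta^2)$. Toggle the cycles in uniformly random order, stopping if the current vector ceases to be good.

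When $k$ cycles remain, (15) and (17) show that the next increment of $\Psi$ has conditional mean $\tilde O(\delta)/k$ in absolute value and conditional second moment $\tilde O(L\eta^2)/k$. Every increment is $\tilde O(\eta)$ in absolute value. Summing over $k\le n^2$, the total drift is $\tilde O(\delta)$ and the total conditional variance is $\tilde O(L\eta^2)$.

A martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $u$ with probability at most $2\exp(-u^2/(2v+2bu/3))$ (Freedman, 1975). Therefore, except with probability $(n+1)^{-f-4}$, the change in $\Psi$ is
$$\tilde O\big(\delta+\eta\sqrt{fL}+\eta f\big)=\tilde O(\delta).$$
Take a union bound over $F,s,t$. The process stops early with probability at most $n^{-2}$, and this event does not depend on $F,s,t$.

**The case $f>L$.** Here $\eta L\le\delta$, and all tails of chosen cycles are anchored. Let $a\notin F$ be anchored in $Q$ by a heavy pair $(Q',Q)$. By Lemma 6(i) and the choice of $\Lambda$, some surviving vertex of $B_{Q'}\cap A_Q$ has its $x$-value between $1/2$ and $3/2$ times each of the two medians. So, in the normalization of $Q$, the median on $Q'$ is at least $1/3$.

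By Lemma 6(i) for $Q'$, the vertex $a$ receives weight at least $d/2$ from vertices with $x\ge1/6$. Conservation of flow at $a$ gives $x_a\ge d/(12n)\ge n^{-2}$. Lemma 6(iii) now yields $\sum_{c\subseteq Q}|\gamma''_c|=\tilde O(f/d)=\tilde O(\eta)$. Together with (16),
$$\sum_c|\gamma_c|=\tilde O(\eta L)=\tilde O(\delta).$$

Suppose the final vector $\xi$ is good. For $0\le u<1$, the vector $u\xi$ is good and $K_{u\xi}$ has the same edges as $K$. Integrating along this segment bounds the change in $\Psi$ by $\tilde O(\delta)$. The derivative of each $\ln T_s$ along the segment is at most $\sum_c\lambda_c\le n^2$ in absolute value, so $T_s$ remains positive at $u=1$. □

It remains to control the quadratic form while $x$ is held fixed.

**Lemma 8.** *Let $\xi$ be good, let $|F|\le f$ with $K-F$ strongly connected, and compute $x$ in $K-F$. For a piece $Q$ and a vector $\beta$, put $\mathcal E=\sum_{(a,b)\in Q-F}x_a(\beta_a-\beta_b)^2$. Then*
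$$\Big|\sum_{(a,b)\in Q-F}M_Q(a,b)\,x_a(\beta_a-\beta_b)^2\Big|=\tilde O(\sqrt\eta)\,\mathcal E.$$

*Proof.* Normalize $x$ as in Lemma 6, and shift $\beta$ to have median zero on $A'\sqcup B$. By (10) for the untoggled piece and Cheeger's inequality, $\sum_{b\in B}\deg(b)\beta_b^2=\tilde O(\mathcal E)$.

Each $a\in A$ keeps at least half its edges in $Q-F$. By Lemma 6(i), the $x$-values of the neighbors of any $b\in B$ sum to at most $2\deg(b)$. Summing $x_a\beta_a^2\le2x_a(\beta_a-\beta_b)^2+2x_a\beta_b^2$ over the edges therefore gives $\sum_{a\in A}x_a\deg(a)\beta_a^2=\tilde O(\mathcal E)$.

Extend $x$ by zero on $F$ and expand the square in the statement. The matrix $M_Q$ has entries in $[-1,1]$ and zero row and column sums.

- The coefficient of $x_a\beta_a^2$ is $\sum_{b\in B}M_Q(a,b)$, which has absolute value at most $f$. These terms total $\tilde O(f/d)\mathcal E$.
- The coefficient of $\beta_b^2$ is $\sum_{a\in A_Q}M_Q(a,b)(x_a-1)=\tilde O(\eta d)$. These terms total $\tilde O(\eta)\mathcal E$.
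- The cross terms total at most $\|\operatorname{diag}(x)^{1/2}\bar M_Q\|\cdot\tilde O(\mathcal E)$. The rows of this matrix with $x_a\le2$ have operator norm at most $\sqrt2\sigma$. The other rows have squared Frobenius norm at most $\sum_{x_a>2}x_a/d=\tilde O(\eta)$.

Since $f/d\le\eta\le1$ and $\sigma=\tilde O(\sqrt\eta)$, the lemma follows. □

*Proof of Theorem 2.* The matrix $U_{K-F}$ is the matrix of the form $\sum w_{ab}x_a(\beta_a-\beta_b)^2$, normalized to have trace $2$. By Lemma 8 and (9), toggling the weights with $x$ fixed changes this form by a factor $e^{\pm\tilde O(\delta)}$. By Lemma 7, updating $x$ changes it by another such factor, apart from a scalar that the normalization removes. Halving all weights has no effect on $U_{K-F}$.

With high probability this holds in all $O(\log n)$ rounds and for all $F$ at once. The total factor is $e^{\pm\tilde O(\delta)}$, which lies in $[1-\epsilon,1+\epsilon]$ when $C$ is large. Lemma 4 gives the size. Every step of Algorithm 1 takes polynomial time. □

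## 5. Lower Bounds for Other Models

We now show that neither hypothesis of Theorem 2 can be dropped.

**Theorem 3.** *For $\epsilon\le1/2$ and large $n$, some unweighted digraph on at most $n$ vertices requires $\Omega(n^2/\log n)$ edges in every 1-VFT $(1\pm\epsilon)$-spectral sparsifier. The same holds for some weighted Eulerian digraph.*

*Proof.* Join a root to $k=\Theta(n/\log n)$ vertices $a_1,\dots,a_k$ by gates of length $\lceil3\log_2n\rceil$, with distinct controls $c_1,\dots,c_k$. Add all edges from the $a_i$ to a set $B$ of $\lfloor n/2\rfloor$ vertices. Give each control and each vertex of $B$ an edge to the root.

The digraph $G-c_i$ is strongly connected. In it, $\pi(a_j)\le n^{-3}\pi(a_i)$ for $j\ne i$, while $\pi(b)\ge\pi(a_i)/n$ for $b\in B$. If $H$ omits $(a_i,b)$, then
$$\tilde\pi(b)\le\sum_{j\ne i}\tilde\pi(a_j)\le2n^{-2}\pi(a_i),$$
contradicting (3). So all $k|B|$ of these edges are needed.

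For the second claim, weight each edge of $G$ by its flow. This makes $G$ Eulerian. It scales all out-edges of a vertex equally, so it does not change the walk on any $G-F$. □

Nor can the conclusion of Theorem 2 be strengthened to the asymmetric approximation of Cohen et al. (2017). Put $\vec U_G=\operatorname{diag}(\pi_G)(I-P_G)$, so that $U_G=\vec U_G+\vec U_G^T$. Applied to the stationary flows, their condition says that for all vectors $\beta,\beta'$,

$$\big|\beta^T(\vec U_{H-F}-\vec U_{G-F})\beta'\big|\le\frac\epsilon2\sqrt{\beta^TU_{G-F}\beta\cdot\beta'^TU_{G-F}\beta'}. \tag{18}$$

This implies the spectral condition of Definition 1.

**Theorem 4.** *Suppose (18) is required in Definition 1. For large $n$, $200\le f\le n$ and $\epsilon\le1/4$, some unweighted Eulerian digraph on $O(n)$ vertices requires $\Omega(n^{2-20/f}/\log^4n)$ edges.*

*Proof.* Use the construction of Section 3 with $L=g=1$ and with $d$ the largest power of two at most $n/\Gamma$. Choose $\Gamma,R,\kappa$ as in the proof of Theorem 1. Subdivide each of the two links into a path of $n$ edges. This does not affect the analysis of Section 3.2.

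On the $j$-th vertex of one such path put $\beta_j=\sin(2\pi j/n)$ and $\beta'_j=1-\cos(2\pi j/n)$, with both vectors zero elsewhere. Let $y$ be the flow on the path. The left side of (18) is $|\tilde y-y|\,(n/2)\sin(2\pi/n)$, and the right side is $O(y/n)$. Thus $\tilde y/y=1+O(1/n)$ on both links, and $\max|\Psi|=O(1/n)$ in (8).

If the cell were thin, (8) would give $\kappa/d=O(1/n)$. But $\kappa/d\ge\Gamma/n$. So $H$ has more than $d^2/4=\Omega(n^2/\Gamma^2)$ edges. □

## 6. Conclusion and Future Work

For $f\ge\log n$ and $\epsilon\le\epsilon_0$, we have shown that vertex-fault-tolerant spectral sparsifiers of unweighted Eulerian digraphs have worst-case size $\tilde\Theta(nD)$. General digraphs and weighted Eulerian digraphs admit almost no sparsification, even under one fault. For constant $f\ge200$ and small fixed $\epsilon$, our bounds place the exponent between $8/5-20/f$ and $8/5$. Its exact value for each constant $f$, especially $f=1$, remains open. So does the optimal size for unweighted Eulerian digraphs under edge faults.
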